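\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\title{Honest Inference from Two Moments in Zero Altered Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero altered models (ZAMs) describe counts by reweighting the zeros of an unspecified equi-dispersed baseline. The regression estimator of Ghosh, Boakye and Sellers uses only the mean and variance that this construction implies. We ask what the zero alteration itself contributes when higher moments are unrestricted. Under the mean and variance restrictions alone, no valid test of constant dispersion has power above its level. Zero alteration changes this, because it places the mean of the positive counts within one unit of the baseline mean. For arbitrary designs with small leverage, we determine the local minimax error of every linear contrast up to constants. The dispersion rate is governed by a Hirsch-type index $h_n$ of the means. For a normal covariate, we construct a confidence interval for the dispersion slope that is valid at every sample size over the whole ZAM class. Its worst-case length is asymptotic to $3.591\ldots(\beta_1+\gamma_1)/h_n$, where $\beta_1$ and $\gamma_1$ are the mean and dispersion slopes, and this constant is optimal. When the baseline happens to be Poisson, the same interval has length $n^{-1/2+o(1)}$, with the optimal leading correction to the parametric rate. The worst-case coverage of the moment-based Wald interval tends to zero.
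\end{abstract}

\noindent\textbf{Keywords:} Count data; Dispersion; Honest confidence interval; Minimax estimation; Moment inequalities; Semiparametric regression

\section{Introduction}

Counts recorded in medicine, ecology and insurance are seldom as regular as the Poisson model predicts, and how their spread changes with covariates is often of interest in itself. Parametric models such as the zero-inflated Poisson \citep{Lambert} answer this question by specifying the whole distribution. Quasi-likelihood methods \citep{Wedderburn}, and their counterparts for excess zeros \citep{Staub}, specify only low order moments.

The zero altered models (ZAMs) of \citet{GK} lie between these approaches. They change the probability of zero in a baseline distribution whose variance equals its mean and which is otherwise arbitrary. \citet{GBS} link the resulting mean and dispersion to covariates and estimate both by the generalized method of moments (GMM). A stated attraction of their method is that it needs only two moments. Their Wald inference, however, assumes a fourth moment and is justified for one distribution at a time. Their estimating equations also hold for any distribution with the right mean and variance, whether or not it is zero altered. This raises the question that we study. \emph{Does zero alteration permit inference on dispersion from two moments alone, and how precise can that inference be?}

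The existing theory suggests a negative answer. A very small mass far in the tail can change a moment without visibly changing the data \citep{BS,BM}. Finite sample intervals for a mean therefore rely on a higher moment bound (for recent work, see \citealp{RM}), and those for a variance rely on a bound on the kurtosis or a similar quantity \citep{Catoni}. The ZAM class has no such bound. We show that it nevertheless limits what the tail can conceal: the baseline mean can be moved invisibly by at most one count. Under a log link, one count matters little where the mean is large.

We obtain three results from this observation. Theorem~\ref{thm:minimax} gives matching finite sample upper and lower bounds on the estimation error for general designs. Theorem~\ref{thm:sharp} gives, for a normal covariate, an explicit interval whose worst-case length is optimal including its constant. Theorem~\ref{thm:adapt} shows that this interval also shrinks at the best possible, nearly parametric, rate when the baseline is Poisson. To our knowledge, no uniformly valid inference or minimax rate was previously available for this model.

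Several of our tools are borrowed. The bound of one count turns the positive responses into an interval regression in the sense of \citet{MT}, and we aggregate the resulting inequalities over cells as in \citet{AS}. Relying on observations with large means resembles identification at infinity \citep{Chamberlain}. The closest work in spirit is \citet{GLS}, who obtain consistent demand estimates from moment inequalities for market shares with zeros. The weights in Theorem~\ref{thm:minimax} and its form as a modulus of continuity come from approximately linear models \citep{SY,Donoho,AK}, and trimming direction by direction follows \citet{LM}. In approximately linear models the analyst supplies a bound on the bias. Here the bound follows from the model, and the lower bounds must be realized by integer-valued, zero altered distributions.

Section~\ref{sec:model} sets out the model and its moment inequalities. Section~\ref{sec:minimax} treats estimation, Section~\ref{sec:ci} treats confidence intervals, and Section~\ref{sec:ex} works through three designs. Section~\ref{sec:end} concludes. Derivations, least favorable distributions and proofs appear in Appendices~\ref{app:ineq}--\ref{app:proofs}.

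\section{Regression Framework with Two Moments}\label{sec:model}

\subsection{The moment class and the zero altered class}

Let $Y$ take values in $\{0,1,2,\dots\}$, with mean $\mu>0$ and variance $\mu+\phi\mu^2$, where $\phi>-1$. Put
\[
\lambda=(1+\phi)\mu,\qquad m=1+\lambda,\qquad q=\mu/m .
\]
The \emph{moment class} $\cM(\mu,\lambda)$ consists of all count distributions with $\E Y=\mu$ and $\E[Y(Y-1)]=\mu\lambda$. The \emph{zero altered class} $\cZ(\mu,\lambda)$ consists of those members that can be written as
\[
P(Y=y)=\omega f_0(y)\quad(y\ge1),\qquad
\omega=1-\delta_+^2+\delta_-^2\frac{f_0(0)}{1-f_0(0)},
\]
for an equi-dispersed baseline $f_0$ and some $\delta\in(-1,1)$. We write $\E_+$ for expectation given $Y>0$, and define
\[
\zeta(y,m)=y\min\{y/m-1,\,1\}.
\]

\begin{lemma}[Moment inequalities]\label{lem:ineq}
Let $P\in\cM(\mu,\lambda)$. If $\E_+Y>\lambda$ and $P(Y=0)>0$, then $P\in\cZ(\mu,\lambda)$. Conversely, if $P\in\cZ(\mu,\lambda)$, then its baseline has mean $\lambda$, and
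\begin{enumerate}
\item[(i)] $\lambda\le\E_+Y=\lambda/\{1-f_0(0)\}\le\lambda+1$;
\item[(ii)] $\E_+(Y-m)^2\le m$ and $q\le P(Y>0)\le2q$;
\item[(iii)] $\E_+\zeta(Y,m)=-\E_+[Y(Y/m-2)_+]\le0$ and $\E_+\zeta(Y,m)^2\le4m$.
\end{enumerate}
\end{lemma}

Zero alteration is thus a real restriction. Apart from boundary cases, it says that $P(Y=0)\ge\phi/(1+\phi)$. A geometric distribution with mean above one violates this, so the representation of arbitrary count distributions quoted by \citet{GBS} does not hold with an equi-dispersed baseline.

Integrality also restricts the parameters. For $\nu\ge1$ with fractional part $\{\nu\}$, let
\[
\Lambda(\nu)=\nu-1+\{\nu\}(1-\{\nu\})/\nu .
\]

\begin{lemma}[Admissible parameters]\label{lem:adm}
The function $\Lambda$ has an increasing, $2$-Lipschitz inverse $M:[0,\infty)\to[1,\infty)$, and
\[
3/4\le1-1/\{4M(\lambda)\}\le M(\lambda)-\lambda\le1 .
\]
The class $\cM(\mu,\lambda)$ is nonempty if and only if $\mu\le M(\lambda)$.
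\end{lemma}

\subsection{Regression model and honest inference}

We use the log links of \citet{GBS}. Given the covariates, $Y_1,\dots,Y_n$ are independent, with
\[
\mu_i(\theta)=\exp(X_i^\top\beta),\qquad 1+\phi_i(\theta)=\exp(Z_i^\top\gamma),\qquad \theta=(\beta^\top,\gamma^\top)^\top\in\mathbb R^d .
\]
Then $\log\mu_i(\theta)=a_i^\top\theta$ and $\log\lambda_i(\theta)=b_i^\top\theta$, where $a_i=(X_i^\top,0)^\top$ and $b_i=(X_i^\top,Z_i^\top)^\top$. Let $\cM_n(\theta)$ and $\cZ_n(\theta)$ be the product distributions whose factors lie in the corresponding classes. The baselines may differ arbitrarily between observations. A confidence set is \emph{honest} over a class if its coverage is at least $1-\alpha$ for every parameter value and every distribution in the class. Throughout, $0<\alpha\le0.1$.

The argument of \citet{BS} gives the following benchmark.

\begin{proposition}[Impossibility in the moment class]\label{prop:imp}
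Let $\cC$ be honest over $\cM_n$ and let $P\in\cM_n(\beta,\gamma)$. If $Z_i^\top\gamma'\ge Z_i^\top\gamma$ for all $i$, then $P\{(\beta,\gamma')\in\cC\}\ge1-\alpha$. If $Z_i$ contains an intercept, every test of constant dispersion with level $\alpha$ over $\cM_n$ has power at most $\alpha$ at every alternative.
\end{proposition}

This holds however large the means are. Any honest information about the dispersion slopes must therefore come from zero alteration.

\section{Minimax Estimation for General Designs}\label{sec:minimax}

\subsection{The modulus}

Fix a reference value $\theta_*$. In this section $\mu_i,\lambda_i,m_i,q_i$ without an argument are evaluated at $\theta_*$. We work on
\[
\Theta_*=\{\theta:\ |a_i^\top(\theta-\theta_*)|\le1\text{ and }|b_i^\top(\theta-\theta_*)|\le1\text{ for all }i\},
\]
where each mean and baseline mean is known within a factor $e$. The minimax error of a contrast $c^\top\theta$ is
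\[
r_\alpha(c)=\inf\Big\{r:\ \text{some estimator }\hat T\text{ has }\sup_{\theta\in\Theta_*}\sup_{P\in\cZ_n(\theta)}P(|\hat T-c^\top\theta|>r)\le\alpha\Big\}.
\]
For $\Delta\in\mathbb R^d$ and $L>0$, define
\begin{gather*}
\ell_i(\Delta)=(a_i^\top\Delta)^2+m_i\big(|b_i^\top\Delta|-1/m_i\big)_+^2,\\
K_L=\Big\{\Delta:\sum_{i=1}^nq_i\ell_i(\Delta)\le L\Big\},\qquad
\rho_L(c)=\sup_{\Delta\in K_L}c^\top\Delta .
\end{gather*}
The first term of $\ell_i$ measures a change in the mean. The second measures a change in the baseline mean, and it vanishes until that change is of the order of one count.

\subsection{Regularity assumptions and minimax bounds}

Let $L=d+\log(1/\alpha)$, and let $\varepsilon_0\in(0,1]$ be a small absolute constant fixed in the proof.

\begin{assumption}[Design and leverage]\label{ass:lev}
The matrices with rows $X_i^\top$ and $Z_i^\top$ have full column rank, and $\ell_i(\Delta)\le\varepsilon_0$ for all $i$ and all $\Delta\in K_L$.
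\end{assumption}

\begin{assumption}[Interior reference value]\label{ass:int}
For some $\kappa\in(0,1)$, $\mu_i\le(1-\kappa)M(\lambda_i)$ for all $i$.
\end{assumption}

Assumption~\ref{ass:lev} keeps the information from resting on a few observations, which might all be zero. Assumption~\ref{ass:int} holds when the $\phi_i$ are bounded below by a positive constant, and it also permits under-dispersion at moderate means. Neither assumption restricts the shape of the baselines.

\begin{theorem}[Minimax error]\label{thm:minimax}
There are an absolute constant $C$ and a constant $c_\kappa>0$, depending only on $\kappa$, such that the following hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:lev}, there is an estimator with $P(\hat\theta-\theta\in CK_L)\ge1-\alpha$ for all $\theta\in\Theta_*$ and $P\in\cZ_n(\theta)$.
\item[(ii)] Under Assumption~\ref{ass:int}, $r_\alpha(c)\ge c_\kappa|c^\top\Delta|$ for every $\Delta\in K_{\log(1/\alpha)}$ with $\max_i\ell_i(\Delta)\le1$.
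\end{enumerate}
Under both assumptions, for every contrast,
\[
c_\kappa\,\rho_{\log(1/\alpha)}(c)\le r_\alpha(c)\le C\Big\{1+\frac{d}{\log(1/\alpha)}\Big\}^{1/2}\rho_{\log(1/\alpha)}(c).
\]
\end{theorem}

For constant dispersion the modulus has a simple form.

\begin{proposition}[Index of the means]\label{prop:index}
Let $Z_i=1$, let $c^\top\theta=\gamma$, and suppose that the $X_i$ have full rank. Put
\[
H=\sup\Big\{t>0:\sum_{i:\,m_i\ge t}\mu_i\ge Lt^2\Big\},\qquad
s^2=L\max_iX_i^\top\Big(\sum_jq_jX_jX_j^\top\Big)^{-1}X_i .
\]
Then $1/H\le\rho_L(c)\le2/H+s$.
\end{proposition}

The number $H$ is a variant of the citation indices of \citet{Hirsch} and \citet{Egghe}. When the means at or above $h$ are mostly of order $h$, learning the dispersion to precision $1/h$ takes about $h$ nonzero counts at that level.

\section{Confidence Intervals of Optimal Length}\label{sec:ci}

\subsection{Construction}

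We now take $X_i=Z_i=(1,x_i)^\top$ and give a procedure that needs no reference value. For $n\ge3$, put
\[
w=(\log n)^{-1/4},\qquad k_n=\lceil\log n\rceil,\qquad D=3k_n/\alpha .
\]
The \emph{windows} are the intervals $J=(jw,(j+1)w]$ with $0\le j<k_n$. Write $\sum_J$ for a sum over $x_i\in J$, and $\sum_J^+$ when the sum is further restricted to $Y_i>0$. Let $\cC_n$ be the set of $\theta\in\mathbb R^4$ that satisfy, in every window,
\begin{align}
\Big|\sum\nolimits_J\{Y_i-\mu_i(\theta)\}\Big|&\le\Big\{D\sum\nolimits_J\mu_i(\theta)m_i(\theta)\Big\}^{1/2},\label{C1}\\
\sum\nolimits_J^+\{Y_i-\lambda_i(\theta)\}&\ge-\Big\{D\sum\nolimits_J^+m_i(\theta)\Big\}^{1/2},\label{C2}\\
\sum\nolimits_J^+\zeta\{Y_i,m_i(\theta)\}&\le2\Big\{D\sum\nolimits_J^+m_i(\theta)\Big\}^{1/2}.\label{C3}
\end{align}
In the \emph{varying dispersion model} the target is $\gamma_1$, and $\cI_n$ is the smallest interval containing its values on $\cC_n$. In the \emph{constant dispersion model}, $\gamma_1=0$ is imposed throughout and the target is $\gamma_0$. Then $\cI_n$ is the smallest interval containing the values of $\gamma_0$ on $\cC_n\cap\{\gamma_1=0\}$. The length is denoted by $|\cI_n|$.

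\subsection{Asymptotic properties}

Let $\cG(\theta)$ be the set of distributions of $(x,Y)$ for which $x\sim N(0,1)$ and the distribution of $Y$ given $x$ lies in $\cZ\{\mu(x),\lambda(x)\}$. The observations are independent draws from one such distribution. Honesty refers to all $\theta$, while lengths are evaluated at a fixed $\theta$ of the following kind.

\begin{assumption}[True value]\label{ass:true}
We have $\beta_1>0$, either $\gamma_1>0$ or $\gamma_1=0<\gamma_0$, and $\mu(x)<M\{\lambda(x)\}$ for all $x$.
\end{assumption}

Write $\eta=\beta+\gamma$, so that $\lambda(x)=\exp(\eta_0+\eta_1x)$, and set
\[
h_n=\exp\big\{\eta_0-\eta_1(\eta_1+\gamma_1)+\eta_1\sqrt{2\log n}\big\},\qquad
\tau_*=\min_{u>0}\frac{1+e^u}{u}=3.591\ldots
\]
Up to a factor $1+o(1)$, $h_n$ is the number $h$ for which one expects $h$ nonzero counts with baseline mean at least $h$. Let $l_n=\tau_*\eta_1/h_n$ in the varying dispersion model, and $l_n=1/h_n$ in the constant dispersion model.

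\begin{theorem}[Exact minimax length]\label{thm:sharp}
For every $n\ge3$ and every design, $\cC_n$ and $\cI_n$ are honest over $\cZ_n$. Under Assumption~\ref{ass:true}, in either model and for every $\epsilon\in(0,1)$:
\begin{enumerate}
\item[(i)] $\sup_{P\in\cG(\theta)}P\{|\cI_n|>(1+\epsilon)l_n\}\to0$;
\item[(ii)] every sequence of intervals $\cI_n'$ that is honest over $\cG$ satisfies
\[
\liminf_{n\to\infty}\sup_{P\in\cG(\theta)}P\{|\cI_n'|\ge(1-\epsilon)l_n\}\ge1-2\alpha .
\]
\end{enumerate}
\end{theorem}

The optimal length does not depend on $\alpha$, because to first order it is determined by what the tail can conceal. If the positive counts visibly use all the variance that Lemma~\ref{lem:ineq} allows, very little can be concealed. The quadratic part of $\zeta$ lets the interval detect this.

\begin{theorem}[Adaptation]\label{thm:adapt}
Let Assumption~\ref{ass:true} hold, let $P\in\cG(\theta)$, and put
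\[
l_n(t)=n^{-1/2}\exp\Big\{t\,\frac{(\log\log n)^2}{4\eta_1^2}\Big\}.
\]
In either model and for every $\epsilon\in(0,1)$:
\begin{enumerate}
\item[(i)] Suppose that, for some $b<\infty$, the baseline variable $U$ at each $x$ with $\lambda=\lambda(x)\ge1$ satisfies $\E[(1+U^2)1\{|U-\lambda|\ge\lambda\}]\le be^{-\lambda/b}$. Then $P\{|\cI_n|\le l_n(1+\epsilon)\}\to1$.
\item[(ii)] If the baselines are Poisson, then the condition in (i) holds, and every sequence $\cI_n'$ that is honest over $\cG$ has $\liminf_nP\{|\cI_n'|\ge l_n(1-\epsilon)\}\ge1-2\alpha$.
\end{enumerate}
\end{theorem}

\begin{proposition}[GMM and Wald intervals]\label{prop:gmm}
Let Assumption~\ref{ass:true} hold, and let $\hat\gamma_1$ be the dispersion slope obtained by solving the sample moment equations of \citet{GBS}. For some $\epsilon>0$,
\[
\sup_{P\in\cG(\theta)}P(|\hat\gamma_1-\gamma_1|>\epsilon)\to1 .
\]
The infimum over $\cG(\theta)$ of the coverage of their Wald interval for $\gamma_1$ tends to zero.
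\end{proposition}

The unfavorable distribution changes with $n$, so this is compatible with their pointwise limit theorems.

\section{Illustrations for Three Designs}\label{sec:ex}

\subsection{Bounded means}
Take constant dispersion and $\Delta=(0,1/\max_im_i)$. Then every $\ell_i(\Delta)$ is zero. Under Assumption~\ref{ass:int}, Theorem~\ref{thm:minimax}(ii) bounds the minimax error of $\gamma$ below by $c_\kappa/\max_im_i$. No estimator is uniformly consistent while the baseline means stay bounded.

\subsection{Means following a power law}
Let $X_i=(1,\log(n/i))^\top$ and $\mu_i=(n/i)^{1/a}$ with $a>1$, and fix $\phi>0$ and $\alpha$. Then $q_i\asymp1$, $m_i\asymp\mu_i$ and $s=O(n^{-1/2}\log n)$. The sum defining $H$ is of order $nt^{1-a}$ for $1\le t\le n^{1/a}$, so $H\asymp n^{1/(a+1)}$. On $K_L$,
\[
\ell_i\le s^2+m_i(2/H+2s)^2=O\big(s^2+n^{1/a-2/(a+1)}\big)\to0 .
\]
Both assumptions hold for large $n$, and the minimax error of $\gamma$ is of exact order $n^{-1/(a+1)}$. Every polynomial rate slower than $n^{-1/2}$ therefore occurs.

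\subsection{A normal covariate}
One simulation of \citet{GBS} uses a standard normal covariate with $\beta=(0.60,0.40)$ and $\gamma=(0.15,0.05)$. These values satisfy Assumption~\ref{ass:true}, since $\phi(x)\ge0$ for $x\ge-3$ and $\mu(x)<1$ otherwise. The optimal worst-case length for $\gamma_1$ is asymptotic to approximately $0.96\exp(-0.45\sqrt{2\log n})$. This leading term only halves between $n=10^3$ and $n=10^6$.

\section{Conclusion and Future Directions}\label{sec:end}

Zero alteration carries information that the mean and variance equations discard. It makes honest inference on dispersion possible without any bound on higher moments, with a worst-case precision set by the number and size of the large means.

The assumption should be checked before it is used. For example, the constant dispersion estimate $0.7752$ reported by \citet{GBS} for the attendance data would require at least $43\%$ zeros under a ZAM. Our optimality results for $\cI_n$ are asymptotic, its Chebyshev thresholds are conservative, and we have not studied it by simulation. Sharper thresholds, exact constants for power law designs, and an estimator for several covariates that needs no reference value remain open.

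\appendix

\section{Derivation of the Moment Inequalities}\label{app:ineq}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
Write $\pi=P(Y>0)=\mu/\E_+Y$. Suppose that $\E_+Y>\lambda$ and $\pi<1$. Set $\omega=\mu/\lambda$, $f_0(y)=P(Y=y)/\omega$ for $y\ge1$, and $f_0(0)=1-\lambda/\E_+Y\in(0,1)$. Then $f_0$ is a distribution with factorial moments $\lambda$ and $\lambda^2$, so it is equi-dispersed. As $\delta$ ranges over $(-1,1)$, the weight in the definition of $\cZ$ ranges over $(0,1/\{1-f_0(0)\})$. This interval contains $\omega=\pi/\{1-f_0(0)\}$.

Conversely, if the baseline has mean $\mu_0$, then $\mu=\omega\mu_0$ and $\mu\lambda=\omega\mu_0^2$. Thus $\mu_0=\lambda$ and $\E_+Y=\lambda/\{1-f_0(0)\}\ge\lambda$. Since $\E_+Y^2=m\E_+Y$,
\[
0\le\E_+(Y-m)^2=m(m-\E_+Y)\le m .
\]
Also $\E_+Y\ge\max(1,\lambda)\ge m/2$. This proves (i) and (ii). For (iii), use $\E_+[Y(Y/m-1)]=0$ and the following bounds, which are checked separately for $y\le2m$ and $y>2m$:
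\begin{equation}\label{eq:zeta}
\zeta(y,m)\ge y-m,\qquad|\zeta(y,m)|\le2|y-m| .
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
On $[k,k+1]$ we have $\Lambda(\nu)=2k-k(k+1)/\nu$. So $\Lambda$ is continuous, $\Lambda(1)=0$, and $\Lambda'\ge1/2$. The bounds on $M(\lambda)-\lambda$ follow from $\{\nu\}(1-\{\nu\})\le1/4$. A distribution in $\cM(\mu,\lambda)$ with $\nu=\E_+Y$ has
\begin{equation}\label{eq:lam}
\lambda=\nu-1+\Var(Y\mid Y>0)/\nu .
\end{equation}
An integer variable with mean $\nu$ has variance at least $\{\nu\}(1-\{\nu\})$, with equality if it is supported on $\{\lfloor\nu\rfloor,\lfloor\nu\rfloor+1\}$. Hence $\mu\le\nu\le M(\lambda)$. For the converse, take this two-point distribution with $\nu=M(\lambda)$, give it weight $\mu/\nu$, and put the remaining mass at zero.
\end{proof}

\section{Least Favorable Distributions}\label{app:lf}

Let $\overline\cM$ and $\overline\cZ$ denote closures in total variation. For $\mu<\lambda$, let $\mathrm{ZIP}(\mu,\lambda)\in\cZ(\mu,\lambda)$ be the Poisson$(\lambda)$ distribution with weight $\mu/\lambda$, the remaining mass being at zero.

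\begin{lemma}[Concealed tail]\label{lem:hide}
Let $R\in\cM(\mu,\lambda_R)$ have $\E_+Y=\nu$. If $\lambda>\lambda_R$, then $R\in\overline\cM(\mu,\lambda)$. If $\lambda_R<\lambda<\nu$, then $R\in\overline\cZ(\mu,\lambda)$.
\end{lemma}

\begin{proof}
For integers $k>\max(\mu,\lambda)$, let
\[
P_k=(1-\epsilon_k)R+\epsilon_k\mathrm{ZIP}(\mu,k),\qquad\epsilon_k=\frac{\lambda-\lambda_R}{k-\lambda_R}.
\]
Then $P_k\in\cM(\mu,\lambda)$ has full support, and $P_k\to R$. Under $P_k$, $\E_+Y=\mu/P_k(Y>0)\to\nu$. If $\nu>\lambda$, Lemma~\ref{lem:ineq} gives $P_k\in\cZ(\mu,\lambda)$ for large $k$.
\end{proof}

We use two families. Each puts mass $1-\mu/\nu$ at zero and has a positive part with mean $\nu>\max(1,\mu)$. In $T(\mu,\nu)$ the positive part is supported on $\{\lfloor\nu\rfloor,\lfloor\nu\rfloor+1\}$. In $B_N(\mu,\nu)$ it is $1+\mathrm{Bin}(N,p)$, with $p=(\nu-1)/N\le1$. By \eqref{eq:lam}, $\lambda_R=\Lambda(\nu)$ in the first family and $\lambda_R<\nu-p$ in the second. Therefore
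\begin{align}
T(\mu,\nu)&\in\overline\cZ(\mu,\lambda)&&\text{if }\lambda<\nu\le M(\lambda),\label{eq:T}\\
B_N(\mu,\nu)&\in\overline\cZ(\mu,\lambda)&&\text{if }\lambda<\nu\le\lambda+1/4\text{ and }p\ge1/4.\label{eq:B}
\end{align}
The endpoint in \eqref{eq:T} follows by letting $\nu$ increase to $M(\lambda)$.

For fixed $n$, a probability bound valid over a class remains valid when each conditional distribution is replaced by one in its closure. This also applies to random covariates below. The approximations above form an explicit countable family, so taking the first adequate one at each $x$ is a measurable choice.

We use three facts about Kullback--Leibler divergence. First,
\begin{equation}\label{eq:ber}
\KL\{\mathrm{Ber}(p),\mathrm{Ber}(p')\}\le\frac{(p-p')^2}{p'(1-p')}.
\end{equation}
Second, suppose that $\lambda\ge1$, $\mu/\lambda\le1-\kappa$ and $\Delta\ge0$. Revealing the mixture component and applying \eqref{eq:ber} gives
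\begin{equation}\label{eq:zip}
\KL\{\mathrm{ZIP}(\mu,\lambda),\mathrm{ZIP}(\mu,\lambda e^\Delta)\}
\le\frac{\mu\Delta^2e^\Delta}{\kappa\lambda}+\mu(e^\Delta-1-\Delta)\le\frac2\kappa\,\mu\Delta^2e^\Delta .
\end{equation}
Third, total variation is at most $(\KL/2)^{1/2}$, and $R(E)+R'(E^c)\ge\frac12e^{-\KL(R,R')}$ for every event $E$ \citep[Chapter~2]{Tsybakov}.

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of the Impossibility Proposition}

By Lemma~\ref{lem:hide}, $P$ is a total variation limit of members of $\cM_n(\beta,\gamma')$. This gives the first claim. For the second, let $\gamma'$ have zero slopes and intercept $\max_iZ_i^\top\gamma$. \qed

\subsection{Proof of the Minimax Error Theorem}

\paragraph{Part (i): the estimator.}
Here $C$ denotes absolute constants. The set $K_L$ is a symmetric convex body. Let $\|\cdot\|$ be the norm with this unit ball, so that $\sum q_i\ell_i=L$ on the unit sphere. Take a $10^{-5}$-net $\cN$ of the sphere in this norm, with $|\cN|\le(3\cdot10^5)^d\le e^{13d}$. Write $I_i=1\{Y_i>0\}$. For $\Delta\in\cN$, define
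\[
u_i=a_i^\top\Delta,\qquad v_i=\mathrm{sgn}(b_i^\top\Delta)\big(|b_i^\top\Delta|-1/m_i\big)_+,\qquad W=L+\sum_iq_i|v_i|,
\]
\[
\xi_i(\theta)=\frac{u_i}{m_i}\{Y_i-\mu_i(\theta)\}+v_iI_i\{Y_i-m_i(\theta)\}.
\]
Call $\theta\in\Theta_*$ \emph{accepted} if, for every $\Delta\in\cN$,
\begin{equation}\label{eq:accept}
\#\{i:|\xi_i(\theta)|>1\}\le AL,\qquad\Big|\sum_i\xi_i(\theta)1\{|\xi_i(\theta)|\le1\}\Big|\le AW,
\end{equation}
where $A\ge1$ is chosen below. Let $\hat\theta$ be any accepted value, or $\theta_*$ if there is none.

\paragraph{The true value is accepted.}
Let $\theta\in\Theta_*$ be the true value and $\pi_i=P(Y_i>0)$. Lemma~\ref{lem:ineq} gives $e^{-2}q_i\le\pi_i\le2e^2q_i$, and in particular $q_i\le e^2$. Together with $\E Y_i^2=\mu_i(\theta)m_i(\theta)$, it also gives
\[
|\E\xi_i(\theta)|\le Cq_i|v_i|,\qquad\E\xi_i(\theta)^2\le Cq_i(u_i^2+m_iv_i^2)=Cq_i\ell_i(\Delta).
\]
The count in \eqref{eq:accept} thus has mean at most $CL$. The truncated sum has mean at most $\sum(|\E\xi_i|+\E\xi_i^2)\le CW$ in absolute value. Both have independent summands bounded by one and variance at most $CL$. By Bernstein's inequality, we can fix an absolute $A$ so that each condition fails with probability at most $e^{-30L}$.

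\paragraph{Enough counts are positive.}
For $\Delta\in\cN$, define the random seminorm
\[
S_\Delta(\Delta')=\sum_i\big\{q_i|u_i|\,|a_i^\top\Delta'|+I_im_i|v_i|\,|b_i^\top\Delta'|\big\}.
\]
If $\Delta'\in\cN$ has weights $u_i',v_i'$, the $i$th summand is at most
\[
q_i|u_iu_i'|+I_i\big(|v_i|+m_i|v_iv_i'|\big),
\]
with equality when $\Delta'=\Delta$. By Assumption~\ref{ass:lev}, this is at most $C\sqrt{\varepsilon_0}$. The bounds on $\pi_i$ and the Cauchy--Schwarz inequality give $\E S_\Delta(\Delta)\ge e^{-2}W$ and $\E S_\Delta(\Delta')\le2e^2W$. By Chernoff's bounds, each of
\begin{equation}\label{eq:S}
S_\Delta(\Delta)\ge W/(2e^2),\qquad S_\Delta(\Delta')\le4e^2W
\end{equation}
fails with probability at most $\exp\{-L/(C\sqrt{\varepsilon_0})\}$, which is at most $e^{-30L}$ for small $\varepsilon_0$.

Outside an event of probability $4e^{26d-30L}\le\alpha$, the true value is therefore accepted and \eqref{eq:S} holds for all pairs in $\cN$. We work on this outcome. The maximum of a seminorm on the sphere is at most twice its maximum on $\cN$, so $S_\Delta(\Delta')\le8e^2W\|\Delta'\|$ for all $\Delta'\in\mathbb R^d$.

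\paragraph{Distant values are rejected.}
Let $\theta'$ be accepted and suppose that $t=\|\theta'-\theta\|\ge8$. Write $\theta'-\theta=t(\Delta+\Delta')$ with $\Delta\in\cN$ and $\|\Delta'\|\le10^{-5}$. Assumption~\ref{ass:lev} bounds $|b_i^\top\cdot|$ by $2$ on $K_L$, and both parameters lie in $\Theta_*$. Hence $|b_i^\top\Delta|\le2/t+2\cdot10^{-5}<1/2$. Thus $v_i\ne0$ implies $m_i>2$, and so $\lambda_i\ge m_i/2$. By the mean value theorem, there are $g_i,g_i'\in[e^{-1},e]$ such that
\[
\xi_i(\theta)-\xi_i(\theta')=t\big\{g_iq_iu_i\,a_i^\top(\Delta+\Delta')+g_i'I_i\lambda_iv_i\,b_i^\top(\Delta+\Delta')\big\}.
\]
Let $O$ be the set of indices with $|\xi_i(\theta)|>1$ or $|\xi_i(\theta')|>1$. Then $|O|\le2AL$, and \eqref{eq:accept} gives
\begin{align*}
6AW\ge\sum_{i\notin O}\{\xi_i(\theta)-\xi_i(\theta')\}
&\ge t\Big[\frac{S_\Delta(\Delta)-C\sqrt{\varepsilon_0}\,|O|}{2e}-eS_\Delta(\Delta')\Big]\\
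&\ge tW\Big[\frac1{4e^3}-CA\sqrt{\varepsilon_0}-8e^3\,10^{-5}\Big].
\end{align*}
For a small enough absolute $\varepsilon_0$, the last bracket exceeds $1/100$. Hence $t\le600A$, which proves (i).

\paragraph{Part (ii).}
Let $\theta'=\theta_*+t\Delta$, where $0<t\le1/32$ will depend only on $\kappa$. Then $\theta'\in\Theta_*$. Fix $i$, drop it from the notation, and use primes for values at $\theta'$. With $\ell=\ell_i(\Delta)\le1$,
\[
|\mu'/\mu-1|\le2t\sqrt\ell,\qquad|\lambda'-\lambda|\le2t(1+\sqrt{m\ell}).
\]
We construct $R\in\overline\cZ(\mu,\lambda)$ and $R'\in\overline\cZ(\mu',\lambda')$.

If $\lambda\le4/\kappa$, take $t$ so small that $|\lambda'-\lambda|\le\kappa/8$. Put $\nu=\nu'=M\{\min(\lambda,\lambda')\}$, $R=T(\mu,\nu)$ and $R'=T(\mu',\nu)$. Lemma~\ref{lem:adm} gives $\nu>\max(1,\lambda,\lambda')$ and $\nu\ge(1-\kappa/4)M(\lambda)$. The two positive parts coincide.

If $\lambda>4/\kappa$, put $\nu=\lambda+1/8$ and $N=\lceil2(\nu-1)\rceil\ge m$. Let $\nu'$ be the point of $[\lambda'+1/16,\lambda'+3/16]$ nearest to $\nu$, so that
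\[
|\nu'-\nu|=(|\lambda'-\lambda|-1/16)_+\le2t\sqrt{m\ell}.
\]
Take $R=B_N(\mu,\nu)$ and $R'=B_N(\mu',\nu')$. Their binomial probabilities satisfy $p\in[1/3,1/2]$ and $|p'-p|\le1/16$. By \eqref{eq:ber}, the divergence between the positive parts is at most $22t^2\ell$.

In both cases $\pi=\mu/\nu$ is at most $\min(2q,1-\kappa/2)$, by Assumption~\ref{ass:int}, and $\pi'=\mu'/\nu'$ satisfies $|\pi'/\pi-1|\le Ct\sqrt\ell$. For small $t$ we have $\pi/2\le\pi'\le1-\kappa/4$. So \eqref{eq:T} or \eqref{eq:B} applies, and
\[
\KL(R,R')\le\frac{(\pi-\pi')^2}{\pi'(1-\pi')}+22\pi t^2\ell\le\frac C\kappa\,t^2q\ell .
\]
Sum over $i$ and decrease $t$ until the total is at most $0.1\log(1/\alpha)$. Every test between the two product distributions then has error probabilities summing to at least $\alpha^{0.1}/2>2\alpha$. An estimator attaining an error $r<t|c^\top\Delta|/2$ would give a test with sum at most $2\alpha$. This proves (ii) with $c_\kappa=t/2$.

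Finally, $\ell_i(t\Delta)\le t^2\ell_i(\Delta)$ for $0\le t\le1$. Hence $K_L\subset\{L/\log(1/\alpha)\}^{1/2}K_{\log(1/\alpha)}$, and the two-sided bound follows. \qed

\subsection{Proof of the Index Proposition}

For $t>H$, the vector $\Delta=(0,1/t)$ has $\sum q_i\ell_i\le t^{-2}\sum_{m_i\ge t}\mu_i<L$. This gives the lower bound. If $\Delta\in K_L$, the Cauchy--Schwarz inequality gives $|a_i^\top\Delta|\le s$, so $|b_i^\top\Delta|\ge|c^\top\Delta|-s$. If the last quantity exceeded $2/t$ for some $t$ in the set defining $H$, then $\sum q_i\ell_i>t^{-2}\sum_{m_i\ge t}\mu_i\ge L$, a contradiction. \qed

\subsection{Proof of the Exact Minimax Length Theorem}

\paragraph{Coverage.}
Condition on the covariates and, for \eqref{C2} and \eqref{C3}, on which counts are positive. By Lemma~\ref{lem:ineq} and Chebyshev's inequality, each of the $3k_n$ inequalities fails at the true value with probability at most $1/D$.

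\paragraph{The critical level.}
Let $\psi$ be the standard normal density, and put $\omega(x)=\mu(x)/\lambda(x)$ and $g(x)=n\omega(x)\psi(x)/\lambda(x)$. The larger root of $g=1$ is $t_n=\sqrt{2\log n}-\eta_1-\gamma_1+o(1)$, so $\lambda(t_n)\sim h_n$. Moreover,
\[
g(t_n+z)=\exp\{-z(t_n+\eta_1+\gamma_1)-z^2/2\}.
\]
Thus $g(t_n-w)$ and $1/g(t_n+w)$ grow faster than every power of $\log n$. For large $t$, the expected number of positive counts with $x_i>t$ is of order $g(t)\lambda(t)/t$. This justifies the description of $h_n$ in Section~\ref{sec:ci}.

\paragraph{Part (i).}
All stochastic orders below are uniform over $P\in\cG(\theta)$ and over $\theta',\theta''\in\cC_n$. Primes mark values at these parameters. Bars denote averages over the $N_J$ positive counts in a window $J$.

Let $u_*$ attain the minimum defining $\tau_*$. Let $J_1$ and $J_2$ be the windows containing $t_n-2w$ and $t_n-u_*/\eta_1$. On them $\lambda(x)\sim h_n$ and $\lambda(x)\sim h_ne^{-u_*}$, respectively. In either window, $N_J$ is binomial with mean at least
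\[
n\int_Jq(x)\psi(x)\,dx\ge\tfrac12\,w\,g(t_n-w)\inf_J\lambda .
\]
Hence $Dh_n/N_J=o_P(1)$, and Lemma~\ref{lem:ineq} gives $\bar Y=\bar\lambda+O_P(1)$. By \eqref{C2}, \eqref{C3} and \eqref{eq:zeta},
\[
\bar Y-1-2(D\bar m'/N_J)^{1/2}\le\bar\lambda'\le\bar Y+(D\bar m'/N_J)^{1/2}.
\]
When $D\le N_J$, the right inequality implies $\bar m'\le2\bar Y+3$. It follows that
\begin{equation}\label{eq:band}
\bar Y-1-o_P(1)\le\bar\lambda'\le\bar Y+o_P(1).
\end{equation}

The function $F=\log\lambda'-\log\lambda''$ is affine in $x$. The ratio $\bar\lambda'/\bar\lambda''$ is a weighted average of values of $e^F$ on $J$, so it equals $e^{F(z)}$ for some $z\in J$. By \eqref{eq:band}, there are $z_1\in J_1$ and $z_2\in J_2$ with
\begin{equation}\label{eq:two}
|F(z_1)|\le\frac{1+o_P(1)}{h_n},\qquad|F(z_2)|\le\frac{e^{u_*}+o_P(1)}{h_n}.
\end{equation}
Since $z_1-z_2\to u_*/\eta_1$, we obtain $|\eta_1'-\eta_1''|\le\{\tau_*\eta_1+o_P(1)\}/h_n$. We also have $\bar\lambda'-\bar\lambda=O_P(1)$, so the same argument with the true value in place of $\theta''$ gives
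\begin{equation}\label{eq:cons}
\sup_{0\le x\le t_n}|\log\lambda'(x)-\log\lambda(x)|=O_P(t_n/h_n)=o_P(1).
\end{equation}

Next consider the windows containing $x=1$ and $x=2$. There $m_i'$ is bounded with probability tending to one, by \eqref{eq:cons}. Also $\sum_J\mu_i$ is of order $nw$ in probability, and $\sum_J(Y_i-\mu_i)=O_P(\sqrt{nw})$. So \eqref{C1} gives $\sum_J\mu_i'/\sum_J\mu_i=1+O_P\{(D/nw)^{1/2}\}$. The weighted average argument yields
\begin{equation}\label{eq:beta}
\beta'-\beta=O_P(n^{-1/2}\log n).
\end{equation}
Since $h_n=n^{o(1)}$ and $\gamma_1'=\eta_1'-\beta_1'$, this proves (i) for varying dispersion. For constant dispersion, $\gamma_0'-\gamma_0''=F(z_1)-(1,z_1)(\beta'-\beta'')$, and (i) follows from \eqref{eq:two} and \eqref{eq:beta}.

\paragraph{Part (ii).}
Put $x^\circ=t_n+w$, $h=\lambda(x^\circ)\sim h_n$ and $u=\eta_1(x^\circ-x)$, so that $\lambda(x)=he^{-u}$. Let $\tau=\tau_*$ for varying dispersion and $\tau=0$ for constant dispersion. Keep $\beta$ fixed and choose $\gamma'$ so that
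\[
\lambda'(x)=\lambda(x)e^{\Delta(x)},\qquad\Delta(x)=(1-\epsilon/2)(1-\tau u)/h .
\]
The target changes by $\{1-\epsilon/2+o(1)\}l_n$. We construct conditional distributions $R_x\in\overline\cZ(\mu,\lambda)$ and $R_x'\in\overline\cZ(\mu,\lambda')$ for large $n$.

For $x\le x^\circ$ we have $u\ge0$ and $\Delta\le1/h$, so
\begin{equation}\label{eq:gap}
|\lambda'-\lambda|\le(1-\epsilon/4)\,|1-\tau u|\,e^{-u}\le1-\epsilon/4 .
\end{equation}
The last step uses the definition of $\tau_*$. Let $\nu=M\{\min(\lambda,\lambda')\}$. If $u\ge3$, the middle expression in \eqref{eq:gap} is below $1/2$. If $u\le3$, then $\min(\lambda,\lambda')\to\infty$ uniformly. In both cases Lemma~\ref{lem:adm} gives $\nu>\max(\lambda,\lambda')$.

We also need $\nu>\mu$. By Assumption~\ref{ass:true}, $M\{\lambda(x)\}-\mu(x)$ is continuous and positive, with limits $1$ at $-\infty$ and $\infty$ at $+\infty$. By \eqref{eq:gap}, $|\lambda'-\lambda|$ is below one and tends to zero uniformly on every fixed half-line $(-\infty,x_0]$. As $M$ is $2$-Lipschitz, $\nu>\mu$ for all $x\le x^\circ$ once $n$ is large. By \eqref{eq:T}, we may take $R_x=R_x'=T(\mu,\nu)$.

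For $x>x^\circ$, take $R_x=\mathrm{ZIP}(\mu,\lambda)$ and $R_x'=\mathrm{ZIP}(\mu,\lambda')$. Here $\omega(x)$ is bounded away from one, $\Delta>0$, $\Delta^2e^\Delta\le Ch^{-2}e^{|u|}$ and $\mu(x)\le\omega(x^\circ)he^{|u|}$. By \eqref{eq:zip}, the divergence between the two samples is at most
\[
\frac{Cn\,\omega(x^\circ)}{h}\int_{x^\circ}^\infty e^{2\eta_1(x-x^\circ)}\psi(x)\,dx\le C\,g(x^\circ)\to0 .
\]
Under $R$, an honest interval therefore contains both values of the target with probability at least $1-2\alpha-o(1)$. Since $R$ is a total variation limit of members of $\cG(\theta)$, (ii) follows. \qed

\subsection{Proof of the Adaptation Theorem}

\paragraph{Part (i).}
We keep the conventions of the preceding proof. Define $s_n$ by $\lambda(s_n)=2b\log n$, so that $s_n\sim(\log\log n)/\eta_1$. Let $J$ be the window containing $s_n$ or the one containing $s_n+1$. Then $\E N_J=n\exp\{-(1+o(1))s_n^2/2\}$, and hence
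\[
\sigma_J:=(D\bar m/N_J)^{1/2}=O_P\{l_n(1+\epsilon/2)\}.
\]
By Lemma~\ref{lem:ineq} and the tail condition, for $x\in J$ and large $n$,
\[
0\le\E_+(Y-\lambda)\le mf_0(0)\le\frac1n,\qquad
|\E_+\zeta(Y,m)|\le\frac{\E[U^21\{U>2m\}]}{1-f_0(0)}\le\frac1n .
\]
So the averages of $Y_i-\lambda_i$ and of $\zeta(Y_i,m_i)$ are $O_P(\sigma_J)$. By \eqref{eq:cons}, $m'/m=1+o_P(1)$ uniformly on $J$. Inequalities \eqref{C2} and \eqref{C3} now give
\begin{equation}\label{eq:ad}
\bar\lambda'-\bar\lambda\le O_P(\sigma_J),\qquad
\frac1{N_J}\sum\nolimits_J^+\{\zeta(Y_i,m_i')-\zeta(Y_i,m_i)\}\le O_P(\sigma_J).
\end{equation}

We claim that $\inf_J|\lambda'-\lambda|=O_P(\sigma_J)$. This is immediate if $\lambda'-\lambda$ vanishes somewhere in $J$. If it is positive throughout, use the first bound in \eqref{eq:ad}. If it is negative throughout, every summand in the second bound is nonnegative, because $\zeta$ is nonincreasing in $m$. When $|Y_i-m_i|\le m_i/2$ and $m_i'\ge3m_i/4$, the summand equals
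\[
\frac{Y_i^2(m_i-m_i')}{m_im_i'}\ge\frac{\lambda_i-\lambda_i'}4 .
\]
By Lemma~\ref{lem:ineq}(ii), a fraction $1-o_P(1)$ of the positive counts are of this kind. The claim follows.

The affine function $\log\lambda'-\log\lambda$ is therefore $O_P\{l_n(1+\epsilon/2)\}$ at two points of size $O(\log\log n)$ that are $1+o(1)$ apart. With \eqref{eq:beta}, this gives $\theta'-\theta=o_P\{l_n(1+\epsilon)\}$ uniformly over $\cC_n$.

\paragraph{Part (ii).}
A Poisson variable has $P(|U-\lambda|\ge\lambda)\le2e^{-\lambda/3}$, so the tail condition follows from the Cauchy--Schwarz inequality. Put $r=l_n(1-\epsilon)$. Keep $\beta$ fixed and let $\lambda'=\lambda e^\Delta$, where $\Delta(x)=r(x+\log n)$ for varying dispersion and $\Delta(x)=r$ for constant dispersion. The target changes by $r$. Define $s_n'$ by $\lambda(s_n')=(\log n)/4$, so that $s_n'\sim(\log\log n)/\eta_1$.

For $-\log n<x\le s_n'$ and large $n$, we have $0<\Delta<n^{-1/4}\le e^{-\lambda}$. Thus $\lambda<\lambda'<\lambda/(1-e^{-\lambda})=\E_+Y$. By Lemma~\ref{lem:hide}, the true conditional distribution already lies in $\overline\cZ(\mu,\lambda')$, and we leave it unchanged.

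For $x\le-\log n$ we have $\mu<1$, so $\cZ(\mu,\lambda')$ contains a member with a Poisson baseline, which we use. The probability that any observation falls in this region tends to zero.

For $x>s_n'$ we use $\mathrm{ZIP}(\mu,\lambda')$. By \eqref{eq:zip}, this change contributes a divergence of at most
\[
Cnr^2(\log n)^2\int_{s_n'}^\infty\mu(x)(1+x)^2e^x\psi(x)\,dx
=nr^2\exp\{-(1+o(1))s_n'^{\,2}/2\}\to0 .
\]
The modified sample is thus within $o(1)$ of the true one in total variation. An honest interval contains both values of the target with $P$-probability at least $1-2\alpha-o(1)$. \qed

\subsection{Proof of the GMM Proposition}

The sample moment equations are the score equations of two Poisson regressions on $(1,x)$. The first has response $Y$ and coefficient $\beta$. The second has response $Y(Y-1)$ and coefficient $2\beta+\gamma$. The objectives are concave, so the solutions converge to the population solutions. For a standard normal covariate and a response $V$, the population slope is $\E(xV)/\E V$.

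Fix $x_0>2\beta_1+\gamma_1$ so large that $\lambda>\max(1,\mu)$ on $[x_0,x_0+1]$. Let $R_x=T\{\mu(x),\nu(x)\}$, with $\nu=\lambda+1/2$ on this interval and $\nu=M(\lambda)$ elsewhere. By \eqref{eq:T}, $R$ lies in the closure of $\cG(\theta)$. Under $R$ the mean is correctly specified, so $\hat\beta\to\beta$. The second factorial moment $\mu\Lambda(\nu)$ equals $\mu\lambda$ outside the interval and is strictly smaller inside it.

The function $\mu\lambda\psi$ is proportional to the $N(2\beta_1+\gamma_1,1)$ density, and mass has been removed only to the right of its mean. Hence $\hat\gamma_1$ converges under $R$ to a limit strictly below $\gamma_1$. Since $Y\le\lambda(x)+2$ under $R$, the moment functions have locally square integrable envelopes. The estimated Jacobian converges to a nonsingular matrix, so the standard error is $O_P(n^{-1/2})$. For each $n$, choose $P\in\cG(\theta)$ within total variation $n^{-2}$ of $R$. Both assertions follow. \qed

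\end{document}
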